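\documentclass[envcountsect, envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\sball}{\texttt{\textup{searchball}}}
\newcommand{\wrun}{\texttt{\textup{Weighted-Run}}}

\begin{document}
\pagestyle{headings}

\title{Counting Nearest Solutions in the Skewed Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Scheder~\cite{skewed} arranges the $d$ colors of a CSP on a directed
  cycle and searches a ball of radius $r$ in the resulting skewed
  Hamming distance in time $k^r\poly(n)$, for $n$ variables and
  constraints of size $k$. So if the nearest solutions of a formula
  lie at distance $r$, there are at most $k^r$ of them. We ask how
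  many there can really be. For $k=2$ we replace $2^r$ by the largest
  product of $n-1$ positive integers with sum $n-1+r$, which is at most
  $(1+r/n)^n$. If $d\geq n$, juggling sequences attain this product
  exactly for $r\leq 2n-3$, and up to a constant factor for $r=O(n)$.
  For every $k\geq2$ and $d>r$, we show that $k^r$ is attained if and
  only if $r\leq (n-1)/(k-1)$. Our main tool is a random walk in which
  the two variables of a violated constraint gamble for each other's
  weight. From a random start, it solves $(d,2)$-CSP in time
  $(d/e+O(\log d))^n\poly(n)$, compared with $(d/2)^n\poly(n)$ for
  Sch\"oning's walk.
\end{abstract}

\section{Introduction}

In a constraint satisfaction problem, each of $n$ variables receives a
{\em color} from $\Z_d=\{0,\dots,d-1\}$. A {\em constraint} forbids one
combination of colors on some of the variables, and we write it as a
disjunction of {\em literals} $(x\ne c)$. A {\em $(d,k)$-CSP formula}
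is a list of constraints with at most $k$ literals each. An assignment
in $\Z_d^n$ that violates none of them is a {\em solution}.

Sch\"oning~\cite{schoening} showed that a random walk finds a solution,
if there is one, in time $(d(k-1)/k)^n\poly(n)$. Dantsin et
al.~\cite{dantsin} replaced the walk by an exhaustive search of Hamming
balls, at some cost in the running time. Scheder~\cite{skewed} recovered
most of this cost for large $d$, and Moser and Scheder~\cite{moser}
later recovered essentially all of it. Scheder's idea was to allow only
one kind of move, namely to {\em advance} a variable from color $c$ to
color $c+1 \bmod d$. The number of moves needed to get from $\alpha$ to
$\beta$ is the {\em skewed Hamming distance}
$$
\dist(\alpha,\beta)=\sum_x \big((\beta(x)-\alpha(x)) \bmod d\big)\ .
$$
A violated constraint now offers at most $k$ moves, whatever $d$ is.
Therefore, if the solutions nearest to $\alpha$ have distance $r$, all
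of them appear in a search tree with at most $k^r$ leaves.

Is such a large tree ever needed? Let $N_{d,k}(n,r)$ be the largest
number of solutions at distance $r$ from a fixed assignment, over all
$(d,k)$-CSP formulas on $n$ variables that have no solution at a smaller
distance. Disjoint constraints show that $N_{d,k}(n,r)=k^r$ for
$r\leq n/k$. But a skewed distance can be as large as $(d-1)n$, and for
large $d$ Scheder's algorithm itself uses a radius close to $n/(k-1)$.
As far as we know, $N_{d,k}(n,r)$ has not been studied for $d\geq3$.

Our main result concerns $k=2$. Let $M(m,r)$ be the largest product of
$m$ positive integers with sum $m+r$. We prove that for $n\geq2$ and all
$d$ and $r$,
$$
N_{d,2}(n,r)\ \leq\ M(n-1,r)\ \leq\ \left(1+\frac rn\right)^n .
$$
If $d\geq n$, the first inequality is an equality for $r\leq 2n-3$, and
it is tight up to a constant factor for $r=O(n)$. If $r=O(n)$ and $d$ is
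only a large constant, the gap is $2^{O(n/d)}$. The formulas that show
this express the basic rule of juggling: no two balls may land at the
same time. The table compares the answer with the two obvious upper
bounds, for $d>r$ and up to polynomial factors.

\begin{center}
\begin{tabular}{c||c|c|c}
  $r$ & \ search tree~\cite{skewed}\ & \ all points at distance $r$\ &
  \ $N_{d,2}(n,r)$\ \\ \hline
  $n$   & $2^n$    & $4^n$     & $2^n$ \\ \hline
  $2n$  & $4^n$    & $6.75^n$  & $3^n$ \\ \hline
  $3n$  & $8^n$    & $9.49^n$  & $4^n$ \\ \hline
  $10n$ & $1024^n$ & $28.54^n$ & $11^n$
\end{tabular}
\end{center}

The upper bound comes from a variant of Sch\"oning's walk in which every
variable carries a weight. It reaches each nearest solution with
probability at least $1/M(n-1,r)$. From a random start, it improves on
Sch\"oning's bound for $(d,2)$-CSP for all $d\geq6$, and its base is
$d/e+O(\log d)$ instead of $d/2$.

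For general $k$ we find the exact radius at which the search tree stops
being optimal: if $d>r$, then $N_{d,k}(n,r)=k^r$ if and only if
$r\leq(n-1)/(k-1)$. For $k\geq3$ we do not determine $N_{d,k}(n,r)$
beyond this radius, but we come close when $r/n$ is a large constant
not exceeding $(d-1)/2$. For example, for $k=3$ the largest possible
fraction of nearest solutions among the points at distance $r$ then has
an exponential rate between $0.520^n$ and $0.542^n$.

The boolean case $d=2$ has received much attention, because it governs
the size of depth-$3$ circuits for threshold functions.
Wolfovitz~\cite{wolfovitz} settled the range $r\leq n/k$. The work
closest to ours is by Gurumukhani, K\"unnemann and Paturi~\cite{gkp},
who determined $N_{2,2}(n,r)$ by making the formula monotone and counting
maximal independent sets. Their optimal formulas are disjoint cliques,
whereas ours are neither monotone nor, for $d\geq n$, split into small
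blocks. The case $k=3$, $r=n/2$ is treated in~\cite{maj3}. For large $k$,
Lecomte and Ramakrishnan~\cite{lr} beat the block constructions by
requiring shifted block weights to be distinct. We use their idea in
Lemma~\ref{lemma-shifts}.

For many colors, Feder and Motwani~\cite{fm} reached the base
$(1+o(1))d/e$ for $(d,2)$-CSP by adapting the algorithm of Paturi,
Pudl\'ak and Zane~\cite{ppz}, and Scheder~\cite{ppzcsp} extended their
analysis to all $k$. That algorithm is not a local search, and these
bounds do not involve a distance. Recently, subexponential algorithms for
$k$-SAT were announced~\cite{claude,openai}, so we claim no record for
deciding CSPs. Faster decision algorithms do not affect our question,
which is about the number of solutions.

\subsection*{Organization of this paper}

Section~\ref{section-minimal} recalls Scheder's ball search and
introduces minimal solutions. Section~\ref{section-weights} proves the
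upper bound for $k=2$, and Section~\ref{section-juggling} gives the
matching construction. Section~\ref{section-larger} deals with larger
constraints. The appendix analyzes the walk from a random start and
proves one lemma from Section~\ref{section-larger}.

\section{The Algorithm \sball\ and Minimal Solutions}
\label{section-minimal}

Throughout, $d,k,n\geq2$. We assume that constraints are nonempty and
that no constraint mentions a variable twice. Rotating the colors of a
variable preserves distances, so we may measure all distances from
$\zero=(0,\dots,0)$. The distance of $\beta$ is then
$|\beta|:=\sum_x\beta(x)$, with colors read as integers. We write
$\alpha\leq\beta$ if $\alpha(x)\leq\beta(x)$ for all $x$. A solution
$\beta$ is {\em minimal} if no other solution $\alpha$ satisfies
$\alpha\leq\beta$. Every nearest solution is minimal.

Suppose we walk from $\zero$ towards $\beta$ and are currently at
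$\alpha\leq\beta$. We call a variable $x$ {\em finished} if
$\alpha(x)=\beta(x)$.

\begin{lemma}
  Let $\beta$ be a minimal solution, and let $\alpha\leq\beta$ with
  $\alpha\ne\beta$. Then $\alpha$ violates some constraint, and every
  constraint it violates contains an unfinished variable.
\label{lemma-progress}
\end{lemma}
\begin{proof}
  The first claim is the minimality of $\beta$. A violated constraint
  with only finished variables would be violated by $\beta$ as well.
  \qed
\end{proof}

On the directed cycle, the algorithm \sball\ of~\cite{dantsin,skewed}
takes a violated constraint and branches on which of its variables to
advance. By the lemma, it meets every minimal solution $\beta$ at depth
$|\beta|$. Hence $N_{d,k}(n,r)\leq k^r$.

To do better, we follow one random branch with carefully chosen
probabilities. As in the satisfiability coding lemma~\cite{ppz}, a lower
bound on the probability of returning each solution is an upper bound on
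their number.

\subsection*{The Ordinary Hamming Distance}

For the ordinary Hamming distance, additional colors bring nothing new:
the maximum number of nearest solutions is exactly
$(d-1)^rN_{2,k}(n,r)$. For the lower bound, take a boolean formula and
read every nonzero color as $1$. For the upper bound, restrict each
variable to the color $0$ and one random other color. The result is a
boolean formula with no solution closer than $r$, and each nearest
solution survives with probability $(d-1)^{-r}$. This reduction fails
for the skewed distance, since different colors have different costs.

\section{Weights, Winners, and \wrun}
\label{section-weights}

Let $k=2$. Sch\"oning's walk tosses a fair coin to decide which of two
conflicting variables is recolored. Think of $h$ variables of which
exactly one may keep its color. If one of them meets all the others in
turn, it survives with probability $2^{-(h-1)}$, although $1/h$ would be
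its fair share.

We correct this with weights, in the manner of reservoir sampling. Every
variable starts with weight $1$. In a conflict, both variables stake
their whole weight in a fair game. The winner keeps its color and takes
the pot. The loser advances and starts again with weight $1$.

\begin{algorithm}
\caption{\wrun($(d,2)$-CSP formula $F$, assignment $\alpha$)}
\begin{algorithmic}[1]
  \STATE $w(x)\leftarrow 1$ for every variable $x$
  \FOR{$i=0,\dots,(d-1)n$}
  \IF{$\alpha$ is a solution} \RETURN $\alpha$ \ENDIF
  \STATE $C\leftarrow$ the first constraint violated by $\alpha$
  \IF{$C$ has only one variable}
  \STATE $\mathit{loser}\leftarrow$ that variable
  \ELSE
  \STATE let $x,y$ be the variables of $C$
  \STATE $(\mathit{winner},\mathit{loser})\leftarrow(x,y)$ with
  probability $\frac{w(x)}{w(x)+w(y)}$, and $(y,x)$ otherwise
  \STATE $w(\mathit{winner})\leftarrow w(x)+w(y)$
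  \ENDIF
  \STATE $\alpha(\mathit{loser})\leftarrow\alpha(\mathit{loser})+1 \bmod d$
  \STATE $w(\mathit{loser})\leftarrow1$
  \ENDFOR
  \RETURN \texttt{failure}
\end{algorithmic}
\end{algorithm}

Recall that
$$
M(m,r)=\max\Big\{\prod_{j=1}^m(1+h_j)\ \Big|\
h_1,\dots,h_m\in\mathbb{N}_0,\ \sum_{j=1}^m h_j=r\Big\}\ .
$$
This is nondecreasing in $m$ and in $r$. The maximum is attained by a
{\em balanced} sequence, whose entries differ by at most $1$. Thus
$M(m,bm+s)=(b+1)^{m-s}(b+2)^s$ for $0\leq s<m$.

\begin{lemma}
  Let $\beta$ be a minimal solution of a $(d,2)$-CSP formula $F$. Then
  $\wrun(F,\zero)$ returns $\beta$ after $|\beta|$ steps with
  probability at least $1/M(n-1,|\beta|)$.
\label{lemma-martingale}
\end{lemma}
\begin{proof}
  Let $r=|\beta|$. Call a step a {\em mistake} if it advances a finished
  variable. After $i$ steps without a mistake we have $\alpha\leq\beta$
  and $|\alpha|=i$. If $i<r$, the run then continues, by
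  Lemma~\ref{lemma-progress}. For $0\leq i\leq r$, put $\Phi_i:=0$ if a
  mistake occurs within the first $i$ steps. Otherwise put
  $$
  \Phi_i:=\prod_{x\textnormal{ finished}}w(x)\ ,
  $$
  evaluated after $i$ steps. We have $\Phi_0=1$, and we claim that
  $\Phi_0,\dots,\Phi_r$ is a martingale.

  Condition on the first $i<r$ steps. If they contain a mistake, then
  $\Phi_{i+1}=\Phi_i=0$. Otherwise the next constraint $C$ contains an
  unfinished variable, by Lemma~\ref{lemma-progress}, and there are two
  cases.

  Suppose first that $C$ has no finished variable. Then no mistake is
  possible. The winner, if there is one, remains unfinished. The loser
  may become finished, but its new weight is $1$. Hence
  $\Phi_{i+1}=\Phi_i$.

  Suppose now that $C$ has a finished variable $x$ and an unfinished
  variable $y$. If $y$ wins, then $\Phi_{i+1}=0$. If $x$ wins, its
  factor grows from $w(x)$ to $w(x)+w(y)$, and $y$ contributes a factor
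  $1$ or none at all. So the conditional expectation of $\Phi_{i+1}$ is
  $$
  \frac{w(x)}{w(x)+w(y)}\cdot\frac{w(x)+w(y)}{w(x)}\,\Phi_i=\Phi_i\ .
  $$
  This proves the claim, and thus $\E[\Phi_r]=1$.

  If $\Phi_r>0$, then $\alpha=\beta$ after $r$ steps, and $\Phi_r$ is the
  product of all $n$ weights. Each step raises the total weight by at
  most $1$, so $\sum_x(w(x)-1)\leq r$. Moreover, some variable has weight
  $1$, namely the last loser, or any variable if $r=0$. Therefore
  $\Phi_r\leq M(n-1,r)$, and
  $$
  1=\E[\Phi_r]\leq M(n-1,r)\cdot\Pr[\Phi_r>0]\ .
  $$
  \qed
\end{proof}

A run returns at most one solution, so these probabilities add up to at
most $1$. Together with the inequality of arithmetic and geometric means,
this gives our main theorem.

\begin{theorem}
  Every $(d,2)$-CSP formula on $n\geq2$ variables satisfies
  $$
  \sum_{\beta\textnormal{ minimal solution}}\frac1{M(n-1,|\beta|)}\leq1\ .
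  $$
  In particular, $N_{d,2}(n,r)\leq M(n-1,r)\leq(1+r/n)^n$ for all $d$
  and $r$.
\label{theorem-main}
\end{theorem}

The proof also gives an algorithm. If the nearest solutions have distance
$r$, then $O(M(n-1,r)\,n\log d)$ independent runs list all of them with
high probability.

\section{Optimality of Juggling}
\label{section-juggling}

Think of each variable as a ball that is thrown at a fixed time, and of
its color as the time it spends in the air. The skewed distance from
$\zero$ is then the total flight time. A juggler who can catch only $k-1$
balls at once is described by constraints of size $k$. The count below is
a non-periodic form of the classical count of juggling sequences by
Buhler, Eisenbud, Graham and Wright~\cite{begw}; see Ehrenborg and
Readdy~\cite{er} for several simultaneous catches.

\begin{lemma}
  Let $q=k-1$ and $1\leq m<d$. Let $h_0=0$, and let $h_1,\dots,h_m$ be
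  nonnegative integers with $h_j\geq h_{j-1}-q$ for all $j$. If
  $n\geq qm+h_m$, then
  $$
  N_{d,k}(n,h_1+\dots+h_m)\geq\prod_{j=1}^m\binom{h_j+q}{q}\ .
  $$
\label{lemma-juggling}
\end{lemma}
\begin{proof}
  For $j=1,\dots,m$, give $h_j-h_{j-1}+q$ of the variables the throwing
  time $t(x)=j$. This uses $qm+h_m$ variables. Give the others
  $t(x)=m+1$. Under an assignment $\beta$, the ball $x$ {\em lands} at
  time $t(x)+\beta(x)$, and it is {\em in the air after time $j$} if
  $t(x)\leq j<t(x)+\beta(x)$. For each $j\leq m$ and each set $K$ of $k$
  balls thrown by time $j$, our formula has the constraint
  $$
  \bigvee_{x\in K}\big(x\ne j-t(x)\big)\ .
  $$
  In words, at most $q$ balls land at each of the times $1,\dots,m$.

  Let $\beta$ be a solution. By time $j\leq m$, exactly $qj+h_j$ balls
  have been thrown and at most $qj$ have landed. So at least $h_j$ are
  in the air after time $j$. Each ball $x$ is in the air after exactly
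  $\beta(x)$ different times, and hence $|\beta|\geq h_1+\dots+h_m$.

  Equality holds if exactly $q$ balls land at each time $j\leq m$ and all
  others land at time $m+1$. Such a schedule only uses the colors
  $0,\dots,m$. At time $j$ there are $h_j+q$ balls that have been thrown
  and did not land earlier, and any $q$ of them may be chosen to land.
  Different choices give different solutions. \qed
\end{proof}

For example, $k=2$, $n=3$ and $(h_1,h_2)=(2,1)$ give the six permutations
of $(0,1,2)$, and indeed $M(2,3)=6$. In general, for $k=2$ the lemma
produces $\prod_j(1+h_j)$ nearest solutions, which is the product that
defines $M$.

\begin{theorem}
  If $d\geq n$ and $r\leq2n-3$, then $N_{d,2}(n,r)=M(n-1,r)$. For
  arbitrary $d$, let $p=\lceil n/d\rceil$, and let $b$ be a positive
  integer with $1\leq r\leq b(n-bp)$. Then
  $$
  \frac{M(n-1,r)}{(b+1)^{bp-1}}\leq N_{d,2}(n,r)\leq M(n-1,r)\ .
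  $$
\label{theorem-tight}
\end{theorem}
\begin{proof}
  The upper bounds are Theorem~\ref{theorem-main}. For the first claim,
  apply Lemma~\ref{lemma-juggling} with $m=n-1$ and a balanced sequence
  of sum $r$. If $r\leq n-1$, list its zeros before its ones. Otherwise
  list its twos before its ones; there is at least one $1$ because
  $r\leq2n-3$. In both cases $h_m\leq1$, as required.

  For the second claim, split the variables into $p$ groups of size at
  most $d$. A group of size $s$ gets $\max(s-b,0)$ slots, so there are at
  least $n-bp$ slots in total. Fill them with a balanced sequence of sum
  $r$. Its entries are at most $b$. In each group that has slots, sort
  the entries in increasing order and apply Lemma~\ref{lemma-juggling}.
  Leave the other groups unconstrained. Distances add over the groups and
  the numbers of nearest solutions multiply, so
  $N_{d,2}(n,r)\geq M(n-bp,r)$.

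  Finally, a balanced sequence of length $n-1$ and sum $r$ also has
  entries at most $b$. Deleting $bp-1$ of them shows that
  $M(n-1,r)\leq(b+1)^{bp-1}M(n-bp,r)$. \qed
\end{proof}

If $r\leq\rho n$ for a constant $\rho$, then $b=\lceil2\rho\rceil$ is
admissible as soon as $n,d\geq4b$. The gap is then a constant for
$d\geq n$, and $2^{O(n/d)}$ for $d\leq n$.

The construction also limits what any other rule for choosing the loser
can achieve.

\begin{proposition}
  Consider a randomized algorithm that starts at $\zero$, advances one
  variable per step, and sees only the first violated constraint at each
  assignment it visits. For each $r\leq(d-1)n$ there is a $(d,2)$-CSP
  formula with a solution at distance $r$ on which the algorithm reaches
  a solution within $r$ steps with probability at most $1/N_{d,2}(n,r)$.
\end{proposition}
\begin{proof}
  Let $F$ attain $N_{d,2}(n,r)$. For each nearest solution $\beta$, let
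  $F_\beta$ be $F$ followed by all constraints $(x\ne c)$ with
  $c\ne\beta(x)$. Its only solution is $\beta$. An assignment reached in
  fewer than $r$ steps violates $F$. So the first $r$ steps on $F_\beta$
  have a distribution that does not depend on $\beta$. Choose the $\beta$
  at which they are least likely to end. \qed
\end{proof}

Thus for $d\geq n$ and $r=O(n)$, the guarantee of
Lemma~\ref{lemma-martingale} is optimal among such algorithms up to a
constant factor.

\section{Larger Constraints}
\label{section-larger}

\subsection{The Radius $(n-1)/(k-1)$}

Both obvious bounds on $N_{d,k}(n,r)$ are products of $r$ factors. One is
$k^r$. The other is $\binom{n-1+r}{r}=\prod_{j=1}^r\frac{n-1+j}{j}$, the
number of nonnegative integer vectors with sum $r$. We show that one may
take the minimum factor by factor.

\begin{lemma}
  For all $d,k,n$ and $r$,
  $$
  N_{d,k}(n,r)\leq\prod_{j=1}^r\min\left(k,\frac{n-1+j}{j}\right).
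  $$
\label{lemma-min}
\end{lemma}
\begin{proof}
  Assume $r\geq1$. Put the $dn$ pairs $(x,c)$ in a uniformly random
  order, and identify a constraint with the set of pairs $(x,c)$ for which
  it has the literal $(x\ne c)$. Consider the walk that starts at $\zero$
  and, until it finds a solution, advances the variable whose pair comes
  last in the first violated constraint.

  Fix a minimal solution $\beta$ with $|\beta|=r$. Call the $n$ pairs
  $(x,\beta(x))$ {\em final}, and the $r$ pairs $(x,c)$ with $c<\beta(x)$
  {\em transient}. The {\em guided walk} is defined like the actual walk,
  except that it uses the last transient pair of the constraint. By
  Lemma~\ref{lemma-progress}, it reaches $\beta$ in $r$ steps and leaves
  each transient pair exactly once. It depends only on the relative order
  of the transient pairs.

  Fix one of the $r!$ possible orders $e_1,\dots,e_r$ of these pairs. Let
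  $B_j$ be the set of final pairs in the constraint at which the guided
  walk for this order leaves $e_j$, and put
  $$
  U_j:=\{e_1,\dots,e_j\}\cup B_1\cup\dots\cup B_j\ .
  $$
  Each $B_i$ has at most $k-1$ elements, and the final pair entered in
  the last step lies in no $B_i$. Hence $|U_j|\leq\min(kj,n-1+j)$.

  Consider the event that $e_j$ comes last in $U_j$ for every $j$. Since
  $U_{j-1}\subseteq U_j\setminus\{e_j\}$, its probability is
  $\prod_j1/|U_j|$, as we see by conditioning on $j=r,r-1,\dots,1$ in turn.
  On this event the transient pairs appear in the order $e_1,\dots,e_r$,
  and each $e_j$ comes after all of $B_j$. So the actual walk agrees with
  the guided one. The events for different orders are disjoint. Thus the
  actual walk returns $\beta$ with probability at least
  $r!/\prod_j\min(kj,n-1+j)$, and the lemma follows. \qed
\end{proof}

If $(k-1)r>n-1$, then the factor for $j=r$ is smaller than $k$. If
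$(k-1)r\leq n-1$ and $d>r\geq1$, then Lemma~\ref{lemma-juggling} with
$m=r$ and $h_1=\dots=h_r=1$ gives $k^r$ nearest solutions. We obtain the
following.

\begin{theorem}
  Let $k\geq2$ and $d>r$. Then $N_{d,k}(n,r)=k^r$ if and only if
  $r\leq\frac{n-1}{k-1}$.
\end{theorem}

For fixed $k$ and $\varepsilon>0$ and for $r\geq(1+\varepsilon)n/(k-1)$,
linearly many factors in Lemma~\ref{lemma-min} are bounded away from $k$.
So $k^r$ is then too large by an exponential factor. The radius chosen
in~\cite{skewed} has $r/n$ tending to $1/(k-1)$ as $n$ and $d$ grow.
Asymptotically, it is therefore the largest radius at which all $k^r$
leaves of \sball\ can be different nearest solutions.

\subsection{Large Radii}

Let $T(n,r)$ be the number of $\beta\in\Z_d^n$ with $|\beta|=r$. We now
fix $d$, $k$ and a rational $\rho$ with $0<\rho\leq(d-1)/2$, and study
$$
f_{d,k}(\rho):=\limsup_{n\to\infty}
\left(\frac{N_{d,k}(n,\rho n)}{T(n,\rho n)}\right)^{1/n},
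$$
where $n$ runs over the integers for which $\rho n$ is an integer.

For a lower bound, we let a block of variables act as one ball and
average over the throwing times. For $q=1$, this is the method of Lecomte
and Ramakrishnan~\cite{lr}, with integer shifts in place of residues.

\begin{lemma}
  If $\ell$ and $q$ are positive integers with $\ell(q+1)\leq k$, then
  $$
  f_{d,k}(\rho)\geq\left(\frac{q^q}{e^q\,q!}\right)^{1/(q\ell)}.
  $$
\label{lemma-shifts}
\end{lemma}
\begin{proof}
  Let $n=\ell qm$ with $\rho n$ an integer, and let $D=\ell(d-1)$. Split
  the variables into $qm$ blocks of size $\ell$. Let
  $s_i\in\{0,\dots,D\}$ be the sum of the colors in block $i$. For
  $t\in\{1-D,\dots,m\}^{qm}$, let $F_t$ state that every landing time
  $t_i+s_i$ lies in $\{1,\dots,m\}$ and that no $q+1$ landing times
  coincide. Each condition involves at most $k$ variables, so $F_t$ is a
  $(d,k)$-CSP formula.

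  In a solution of $F_t$, each time in $\{1,\dots,m\}$ is used exactly
  $q$ times. So all solutions have the same distance
  $q\binom{m+1}2-\sum_it_i$, and all of them are nearest. Every
  assignment satisfies $F_t$ for exactly $(qm)!/(q!)^m$ vectors $t$, one
  for each choice of landing times. By averaging over $t$, some $F_t$ is
  satisfied by a fraction of at least
  $$
  \frac{(qm)!}{(q!)^m(m+D)^{qm}}\geq
  \left(\frac{q^q}{e^q\,q!}\right)^me^{-qD}
  $$
  of the assignments at distance $\rho n$. Here we used
  $(qm)!\geq(qm/e)^{qm}$ and $(1+D/m)^m\leq e^D$. Taking $n$-th roots
  proves the lemma. \qed
\end{proof}

Let $a_k$ be the best bound that this lemma gives, and define
$$
c_k:=\exp\left(\int_0^1\ln(1-t^{k-1})\,dt\right)
=\exp\left(-\sum_{j\geq1}\frac1{j(j(k-1)+1)}\right).
$$
The upper bound rests on the following lemma, which we prove in
Appendix~\ref{appendix-critical}.

\begin{lemma}
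  There is a function $\kappa_k$ with $\lim_{b\to\infty}\kappa_k(b)=c_k$
  such that for every $d$, every $(d,k)$-CSP formula on $n$ variables,
  every real $b>0$ and every $z\in[\frac b{b+1},1]$,
  $$
  \sum_{\beta\textnormal{ minimal solution}}z^{|\beta|}\leq
  \Big(\kappa_k(b)\,(1+b/d)\,(1+z+\dots+z^{d-1})\Big)^n .
  $$
\label{lemma-critical}
\end{lemma}

\begin{theorem}
  For every $k\geq2$ there is a function $\varepsilon_k$ with
  $\lim_{\rho\to\infty}\varepsilon_k(\rho)=0$ such that
  $$
  a_k\leq f_{d,k}(\rho)\leq c_k+\varepsilon_k(\rho)
  $$
  for all $d$ and all rational $0<\rho\leq(d-1)/2$.
\label{theorem-large}
\end{theorem}
\begin{proof}
  Only the upper bound remains, and since $f_{d,k}\leq1$ we may assume
  $\rho\geq1$. Write $Z=1+z+\dots+z^{d-1}$, and choose $z\in(0,1]$ so
  that the distribution $(z^c/Z)_{0\leq c<d}$ has mean $\rho$. By the
  local central limit theorem, $n$ independent samples have sum $\rho n$
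  with probability $\Theta(n^{-1/2})$. In other words,
  $$
  T(n,\rho n)\,z^{\rho n}=\Theta(Z^n/\sqrt n)\ .
  $$
  If $z<1$, the mean $\rho$ is at most the mean $z/(1-z)$ of the
  untruncated geometric distribution. So $z\geq\rho/(\rho+1)$ in any
  case, and Lemma~\ref{lemma-critical} applies with $b=\sqrt\rho$. Since
  $d>2\rho$, it yields
  $f_{d,k}(\rho)\leq\kappa_k(\sqrt\rho)\,(1+\frac1{2\sqrt\rho})$. \qed
\end{proof}

Here are the first values, rounded outwards.

\begin{center}
\begin{tabular}{c||c|c|c|c}
  $k$   & $2$   & $3$     & $4$     & $5$ \\ \hline
  $a_k$ & \ $1/e$\ & \ $0.520$\ & \ $0.607$\ & \ $0.664$\ \\ \hline
  $c_k$ & $1/e$ & $0.542$ & $0.641$ & $0.705$
\end{tabular}
\end{center}

As $k$ grows, $\ln(1/c_k)=(\pi^2/6+o(1))/k$. The choice $q=2$,
$\ell=\lfloor k/3\rfloor$ gives
$\ln(1/a_k)\leq(3-\frac32\ln2+o(1))/k$. So for large $k$ the two
exponents differ by a factor of less than $1.2$.

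\section{Conclusion and Open Problems}

Scheder~\cite{skewed} guessed that no graph on the colors improves
Sch\"oning's walk. His guess concerns walks that pick the literal
uniformly, and we do not contradict it. Appendix~\ref{appendix-walk}
shows, however, that for $k=2$ and $d\geq6$ the walk on the directed
cycle does beat Sch\"oning's bound once the literal is picked by weight.

Theorem~\ref{theorem-main} is not tight when $n$ is fixed and $r$ grows,
at least for $n=3$. If $(u+s,v,w)$, $(u,v+s,w)$ and $(u,v,w+s)$ are
solutions of a $(d,2)$-CSP formula, then so is $(u,v,w)$. The nearest
solutions therefore form a Fujimura set~\cite{polymath}, and there are
only $o(r^2)$ of them by the corners theorem~\cite{corners}. It would be
interesting to know at which radius this effect sets in for larger $n$.
The question we would most like to see answered concerns the gap in
Theorem~\ref{theorem-large}.

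\begin{quotation}
  \em Is a juggler who catches two balls at once optimal for $k=3$? That
  is, for a fixed even $b$ and $d\geq n$, does
  $N_{d,3}(n,bn/2)=\binom{b+2}{2}^{n/2+o(n)}$ hold?
\end{quotation}

\appendix

\section{\wrun\ With a Random Start}
\label{appendix-walk}

Let $F$ be a $(d,2)$-CSP formula with a solution $\beta$. Fix a positive
integer $b$ and put $\lambda=b/(b+1)$. The ratio of consecutive terms
shows that the sequence $(1+h)\lambda^h$, $h=0,1,\dots$, attains its
maximum at $h=b$. Therefore
$$
M(n-1,r)\leq M(n,r)\leq\big((b+1)\lambda^b\big)^n\lambda^{-r}\ .
$$
For any start $\alpha$, a nearest solution has distance at most
$\dist(\alpha,\beta)$, and it is minimal once the colors are rotated so
that $\alpha=\zero$. By Lemma~\ref{lemma-martingale}, $\wrun(F,\alpha)$
succeeds with probability at least
$((b+1)\lambda^b)^{-n}\lambda^{\dist(\alpha,\beta)}$. For uniformly random
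$\alpha$,
$$
\E\big[\lambda^{\dist(\alpha,\beta)}\big]
=\left(\frac{1+\lambda+\dots+\lambda^{d-1}}d\right)^n
=\left(\frac{(b+1)(1-\lambda^d)}d\right)^n .
$$
This proves the following.

\begin{theorem}
  Let $F$ be a satisfiable $(d,2)$-CSP formula and let $\alpha$ be
  uniformly random. For every positive integer $b$ and
  $\lambda=b/(b+1)$, $\wrun(F,\alpha)$ returns a solution with
  probability at least
  $$
  \left(\frac{d\,\lambda^b}{1-\lambda^d}\right)^{-n}.
  $$
\end{theorem}

The parameter $b$ occurs only in the analysis. For $b=1$ we get the base
$\frac d2\cdot\frac{2^d}{2^d-1}$ of~\cite{skewed}. For $b=2$ the base is
below $d/2$ as soon as $(2/3)^d<1/9$, that is, for $d\geq6$. For
$b=\lceil d/\ln d\rceil$ we have $\lambda^b\leq(1+1/b)/e$ and
$\lambda^d\leq e^{-d/(b+1)}=O(1/d)$, so the base is $d/e+O(\log d)$.

\section{Critical Constraints of a Minimal Solution}
\label{appendix-critical}

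We prove Lemma~\ref{lemma-critical} by the random-order method
of~\cite{ppz,fm,ppzcsp}. In a minimal solution $\beta$, only the colors
below $\beta(x)$ are guaranteed to be excluded by a constraint. For this
reason we scan the colors upwards instead of picking one uniformly.

\begin{proof}[of Lemma~\ref{lemma-critical}]
  Put $\lambda=b/(b+1)$, and for $0\leq t<1$ define
  $$
  \eta(t):=1-\lambda^{1/(1-t^{k-1})},\qquad
  A:=\exp\int_0^1\ln\eta(t)\,dt,\qquad
  \kappa_k(b):=\frac{1-\lambda}A\ .
  $$
  By Bernoulli's inequality, $1-t^{k-1}\leq(1-\lambda)/\eta(t)\leq1$. As
  $b\to\infty$, the middle term tends to $1-t^{k-1}$. Dominated
  convergence gives $\kappa_k(b)\to c_k$.

  Given an assignment $\gamma$, consider the following procedure. Draw
  independent uniform times $\tau(x)\in[0,1)$, and treat the variables in
  the order of their times. For the variable $x$, go through
  $c=\gamma(x),\dots,d-1$. Skip $c$ if it would violate a constraint whose
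  other variables have all been colored. Otherwise, with probability
  $\eta(\tau(x))$, give $x$ the color $c$ and turn to the next variable.
  The procedure fails if some variable runs out of colors.

  Let $\beta\geq\gamma$ be a minimal solution. For each $x$ and each
  $c<\beta(x)$, recoloring $x$ with $c$ in $\beta$ violates some
  constraint $C_{x,c}$. It consists of $(x\ne c)$ and at most $k-1$
  literals $(y\ne\beta(y))$. Let $R_x$ be the number of colors $c$ with
  $\gamma(x)\leq c<\beta(x)$ for which $C_{x,c}$ has a variable later than
  $x$. Then
  $$
  \E[R_x\mid\tau(x)=t]\leq(\beta(x)-\gamma(x))(1-t^{k-1})\ .
  $$
  Suppose that all variables before $x$ have been colored according to
  $\beta$. Then $\beta(x)$ is not skipped, and at most $R_x$ of the colors
  scanned before it are not skipped. So, given the times, the output is
  $\beta$ with probability at least
  $\prod_x\eta(\tau(x))(1-\eta(\tau(x)))^{R_x}$. We take the expectation
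  over the times, apply Jensen's inequality to the exponential function,
  and use $(1-t^{k-1})\ln(1-\eta(t))=\ln\lambda$. This gives
  \begin{equation}
  \Pr[\textnormal{output }\beta\mid\gamma]\geq
  \prod_xA\,\lambda^{\beta(x)-\gamma(x)}\ .
  \label{eq-scan}
  \end{equation}

  It remains to choose $\gamma$. Let $u_0=1$ and
  $u_c=z^c-\lambda z^{c-1}$ for $1\leq c<d$. These numbers are
  nonnegative because $z\geq\lambda$, and telescoping shows that
  $\sum_{c=0}^ju_c\lambda^{j-c}=z^j$. Write $Z=1+z+\dots+z^{d-1}$. Since
  $z\leq1$, we have $z^{d-1}\leq Z/d$, and so
  $$
  U:=\sum_{c=0}^{d-1}u_c=(1-\lambda)Z+\lambda z^{d-1}
  \leq(1-\lambda)(1+b/d)Z\ .
  $$
  Choose the colors $\gamma(x)$ independently, with
  $\Pr[\gamma(x)=c]=u_c/U$. By (\ref{eq-scan}), every minimal solution
  $\beta$ is the output with probability at least
  $$
  \prod_x\frac AU\sum_{c=0}^{\beta(x)}u_c\lambda^{\beta(x)-c}
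  =\left(\frac AU\right)^nz^{|\beta|}\ .
  $$
  These probabilities add up to at most $1$, and
  $U/A\leq\kappa_k(b)(1+b/d)Z$. \qed
\end{proof}

\end{document}
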